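# A Fast Generalization Bound for Two-way Partial AUC with an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Two-way Partial AUC (TPAUC) evaluates a classifier on the part of the ROC curve where the true positive rate is high and the false positive rate is low. Yang et al. optimize it through a weighted pairwise risk. Their main generalization theorem bounds the population TPAUC risk by a multiple of the training risk plus a term of order $\log(n_-)/n_+$, where $n_+$ and $n_-$ are the class sizes. Its proof relies on local Rademacher complexity. In this paper, we derive the bound from the inequality $1+u\le e^u$, Markov's inequality, and one union bound. The key is to write the Laplace transform bound for an average in a form that can be iterated, once for each class. The short argument also gives explicit constants, a smaller multiplier on the training risk, and $\log n_+$ in place of $\log n_-$.

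## 1 Introduction

The Area Under the ROC Curve (AUC) measures how often a scoring function ranks a positive instance above a negative one. Its two-way partial version, TPAUC, counts only the pairs formed by a low-scoring positive and a high-scoring negative. Since selecting these pairs requires sorting, Yang et al. [1] replace the selection with smooth weights and minimize the resulting pairwise risk.

The main guarantee for this method is Thm. 5 of [1]. For a hypothesis class with logarithmic metric entropy, it states that with probability at least $1-\delta$,

$$
\mathcal R^{\alpha,\beta}(f)-\frac{K^2}{(K-1)^2}\hat{\mathcal R}^\ell_\psi(f,\mathcal S)\le C\cdot\frac{A\log(\Gamma n_-)+\log(2/\delta)}{n_+},\qquad \forall K>1. \tag{1}
$$

Here $\mathcal R^{\alpha,\beta}$ is the population TPAUC risk, $\hat{\mathcal R}^\ell_\psi$ is the weighted training risk, and $A$ is the entropy exponent. The constants $C,\Gamma$ may depend on $K$ and on the regularity parameters of Sec. 3. The bound is uniform over those $f,\alpha,\beta$ that meet a condition making the weighted population risk dominate the truncated one.

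***Does this fast rate require any empirical process theory?***

The **major challenge** is that the $n_+n_-$ terms of the training risk are dependent. In [1], the supremum over the hypothesis class is taken first, and the dependence is then resolved through $n_++1$ empirical processes. We discretize first, so that only one fixed kernel has to be studied at a time. Our contributions are as follows.

First, we observe that for bounded nonnegative variables, replacing an average by its mean inside $\exp(-\,\cdot\,/a)$ only costs an additive increase of $a$. Using this rule twice handles the pairwise dependence.

On top of this rule, we prove a stronger form of Eq. (1) with a single finite cover. The complete argument is in App. A and App. B, and uses no lemma of [1].

Finally, we reprove the sufficient condition for domination, whose printed form contains two misprints. We also show by examples that the printed condition is not enough by itself, and that two stronger variants of Eq. (1) appearing in [1] do not hold.

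## 2 Prior Art

### 2.1 Generalization Analysis for AUC

For independent data, a multiplicative Chernoff bound [2] and a union bound yield fast rates on a countable class. This is the Occam bound, as presented by McAllester [3, Thm. 1]. Passing to an infinite class through a sup-norm cover is equally classical; see Cucker and Smale [4].

For pairwise risks, the usual way to recover independence is due to Hoeffding [5, Sec. 5]. One writes the statistic as an average over matchings and applies Jensen's inequality; see [6, Thm. 5.2] for the two-sample case. Its graph coloring extension [7] underlies the PAC-Bayes bounds for AUC in [8]. Lower tails of U-statistics with nonnegative kernels are also studied by Maurer [9].

In this paper, we follow the Occam scheme, and we claim no novelty for the concentration inequalities themselves. Lem. 1 is a convenient weakening of the classical Chernoff estimate. Lem. 2 could also be obtained by adding Hoeffding's matchings to that estimate, with a slightly better constant. The form we choose makes the matching step unnecessary.

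### 2.2 Partial AUC Optimization

Narasimhan and Agarwal [10] prove a VC bound for the one-way partial AUC. Shao et al. [11] obtain Rademacher bounds of square-root order from an instance-wise reformulation. Jiang et al. [12] improve these to fast rates for the reformulated objective, using local Rademacher complexity.

The only earlier proof of Eq. (1) that we know is the one in [1]. It decomposes the error, bounds the covering numbers of auxiliary classes, and invokes a variance condition. It then applies imported local Rademacher bounds to one class for the positive sample and to one further class per positive instance. Bounds of this kind rest on symmetrization, chaining, a fixed-point argument and Talagrand's inequality (see [13]).

We keep two ideas from [1]: treating the two samples in turn, and the Lipschitz estimate in Eq. (2) below. None of the empirical process tools is needed.

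## 3 Preliminaries

### 3.1 Two-Way Partial AUC Metrics

We work in the setting of [1]. The dataset $\mathcal S$ consists of two independent i.i.d. samples, $x_1^+,\dots,x_{n_+}^+\sim\mathcal P$ and $x_1^-,\dots,x_{n_-}^-\sim\mathcal N$, from an input space $\mathcal X$. For a kernel $g$ on $\mathcal X^2$, write

$$
Eg=\mathbb E_{x^+\sim\mathcal P,\;x^-\sim\mathcal N}\,g(x^+,x^-),\qquad
\hat Eg=\frac1{n_+n_-}\sum_{i=1}^{n_+}\sum_{j=1}^{n_-}g(x_i^+,x_j^-).
$$

Let $\mathcal F$ be a class of measurable scoring functions $f:\mathcal X\to[0,1]$. Let $\psi:[0,1]\to[0,1]$ be a weighting function that is not identically zero. Let $\ell$ be a surrogate loss on $[-1,1]$, so that $\ell(u)\ge \mathbf 1[u<0]$. Define

$$
w_f=\psi(1-f(x^+))\,\psi(f(x^-)),\qquad \ell_f=\ell(f(x^+)-f(x^-)),\qquad g_f=w_f\ell_f.
$$

The weighted risks are $\mathcal R^\ell_\psi(f)=Eg_f$ and $\hat{\mathcal R}^\ell_\psi(f,\mathcal S)=\hat Eg_f$.

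For $\alpha,\beta\in(0,1)$, the set of hard pairs is

$$
H=\{x^+:f(x^+)\le t_{1-\alpha}(f)\}\times\{x^-:f(x^-)\ge t_\beta(f)\}.
$$

As in [1], the quantiles are defined so that the two factors have probabilities $\alpha$ and $\beta$. The TPAUC risk and its surrogate version are

$$
\mathcal R^{\alpha,\beta}(f)=E\big[\mathbf 1_H\,\mathbf 1[f(x^+)<f(x^-)]\big],\qquad
\mathcal R^\ell_{\alpha,\beta}(f)=E[\mathbf 1_H\,\ell_f].
$$

Clearly $\mathcal R^{\alpha,\beta}(f)\le\mathcal R^\ell_{\alpha,\beta}(f)$.

### 3.2 Covering Number and Regularity

Let $N(\mathcal F,\epsilon)$ be the least number of sup-norm balls of radius $\epsilon$ that cover $\mathcal F$. The regularity hypotheses of [1, Thm. 5] are the following.

**Assumption 1.** The function $\psi$ is $L_v$-Lipschitz with $\|\psi\|_\infty=v_\infty$, and $\ell$ is $L_\ell$-Lipschitz with $\|\ell\|_\infty=\ell_\infty$. Moreover, $\log N(\mathcal F,\epsilon)\le A\log(R/\epsilon)$ for $0<\epsilon\le R$.

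Throughout the paper, we set

$$
M=v_\infty^2\ell_\infty,\qquad L=2\left(v_\infty\ell_\infty L_v+v_\infty^2L_\ell\right),\qquad h=\frac M{n_+}+\frac M{n_-}.
$$

Bounding the three factors of $g_f$, and changing them one at a time, gives

$$
0\le g_f\le M,\qquad \|g_f-g_{\tilde f}\|_\infty\le L\|f-\tilde f\|_\infty. \tag{2}
$$

## 4 The Proposed Framework

We begin with a rule for a single average. The proofs for this section are in App. A.

**Lemma 1 (One Average).** *Let $\bar Z$ be the average of $n$ i.i.d. variables in $[0,M]$ with mean $\mu$. For every $a>0$,*

$$
\mathbb E\exp\left(-\frac{\bar Z}{a}\right)\le\exp\left(-\frac{\mu}{a+M/n}\right).
$$

The two sides have the same shape. Hence, if $\mu$ is itself an average over a second sample, the rule applies again. A pairwise risk has exactly this structure, which leads to the next lemma.

**Lemma 2 (Two Averages).** *Fix a measurable $g:\mathcal X^2\to[0,M]$ and $t>0$. With probability at least $1-e^{-t}$, simultaneously for all $K>1$,*

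$$
Eg\le\frac K{K-1}\hat Eg+Kht.
$$

## 5 Theoretical Analysis

We first state the generalization bound and then discuss its domination hypothesis. The proofs are in App. B and App. C.

### 5.1 Generalization Analysis

Thm. 5 of [1] is stated under two standing assumptions. One is $n_+\ll n_-$. The other, Asm. 1(b) there, supplies the domination

$$
\mathcal R^\ell_{\alpha,\beta}(f)\le\mathcal R^\ell_\psi(f). \tag{3}
$$

The restriction $(\alpha,\beta)\in\mathcal I^2_{suff}$ in that theorem is used only to obtain Eq. (3). We therefore allow every triple $(f,\alpha,\beta)$ for which Eq. (3) holds.

**Theorem 1 (Excess Risk Bound).** *Under Asm. 1, let $\delta\in(0,1)$ and $t=A\log n_++\log(1/\delta)$. With probability at least $1-\delta$, the following hold for all $f\in\mathcal F$ and all $K>1$.*

*(a) The weighted risk satisfies*

$$
\mathcal R^\ell_\psi(f)\le\frac K{K-1}\hat{\mathcal R}^\ell_\psi(f,\mathcal S)+Kht+\frac{4LR}{n_+}. \tag{4}
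$$

*(b) If $n_+\le n_-$, then for all $(\alpha,\beta)$ satisfying Eq. (3),*

$$
\mathcal R^{\alpha,\beta}(f)\le\mathcal R^\ell_{\alpha,\beta}(f)\le\frac K{K-1}\hat{\mathcal R}^\ell_\psi(f,\mathcal S)+(2KM+6LR)\,\frac{A\log n_++\log(2/\delta)}{n_+}. \tag{5}
$$

*In particular, Eq. (1) holds with $C=2KM+6LR$ and $\Gamma=1$.*

**Remark 1.** One event serves every $K$, so $K$ may be chosen after seeing the data. Taking the infimum over $K$ in Eq. (4) gives

$$
\mathcal R^\ell_\psi(f)\le\hat{\mathcal R}^\ell_\psi(f,\mathcal S)+2\sqrt{ht\,\hat{\mathcal R}^\ell_\psi(f,\mathcal S)}+ht+\frac{4LR}{n_+}.
$$

**Remark 2.** Eq. (1) is the statement in the main text of [1], and it is the inequality that the proof there reaches. The restatement in the appendix of [1] has $n_-$ in the denominator. The discussion after the theorem also lets $K\to\infty$ to claim a fast rate with multiplier one, although $C$ depends on $K$. Both variants are false (App. D, Example 2).

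### 5.2 A Sufficient Condition for Domination

It remains to connect Eq. (3) with the condition that defines $\mathcal I^2_{suff}$, namely Prop. 2(b) of [1]. For a kernel $u\ge0$, a set of pairs $B$ and $r\ne0$, write $\|u\|_{r,B}=(E[u^r\mid B])^{1/r}$. This is zero if $r<0$ and the expectation is infinite.

**Proposition 1 (after [1]).** *For $p\in(0,1)$ and $q=-p/(1-p)$, let*

$$
\rho_p=\frac{\|w_f\|_{p,H^c}}{\|1-w_f\|_{2,H}},\qquad
\xi_q=\frac{\alpha\beta}{1-\alpha\beta}\cdot\frac{\|\ell_f\|_{2,H}}{\|\ell_f\|_{q,H^c}}.
$$

*If $\sup_p[\rho_p-\xi_q]\ge0$, then Eq. (3) holds.*

**Remark 3.** This is the condition that the proof in App. B of [1] actually uses. The printed statement differs in two places: the inequalities defining the hard instances are reversed, and the two conditioning sets in $\xi_q$ are exchanged. Read literally and without Eq. (3), the printed condition does not imply Eq. (1) (App. D, Example 1). Thm. 1 depends only on Eq. (3), so the misprints do not affect it.

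## 6 Conclusion

We have given an elementary proof of the fast generalization bound for weighted TPAUC optimization. One Laplace transform estimate, applied once per class, handles the dependence among pairs, and one finite cover makes the bound uniform. The result implies the original theorem with explicit constants.

## Appendix A: Proof of Lemmas 1 and 2

**Reminder of Lemma 1.** *For $a>0$, we have $\mathbb E\,e^{-\bar Z/a}\le e^{-\mu/(a+M/n)}$.*

*Proof.* For $z\in[0,M]$, the inequality $1+u\le e^u$ gives

$$
e^{-z/(na)}\le\frac1{1+z/(na)}=1-\frac z{na+z}\le1-\frac z{na+M}.
$$

By independence and the same inequality,

$$
\mathbb E\,e^{-\bar Z/a}\le\left(1-\frac\mu{na+M}\right)^n\le e^{-\mu/(a+M/n)}.\qquad\blacksquare
$$

**Reminder of Lemma 2.** *With probability at least $1-e^{-t}$, we have $Eg\le\frac K{K-1}\hat Eg+Kht$ for all $K>1$.*

*Proof.* Given the positive sample, $\hat Eg$ is the average over $j$ of the $n_-$ i.i.d. variables $\frac1{n_+}\sum_ig(x_i^+,x_j^-)\in[0,M]$. Their conditional mean is

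$$
\bar G=\frac1{n_+}\sum_{i=1}^{n_+}\mathbb E_{x^-}\,g(x_i^+,x^-).
$$

In turn, $\bar G$ is an average of $n_+$ i.i.d. variables in $[0,M]$ with mean $Eg$. Two applications of Lem. 1 give

$$
\mathbb E\exp\left(-\frac{\hat Eg}a\right)\le\mathbb E\exp\left(-\frac{\bar G}{a+M/n_-}\right)\le\exp\left(-\frac{Eg}{a+h}\right).
$$

Take $a=(K-1)h$. By Markov's inequality,

$$
\mathbb P\left[\frac{Eg}{Kh}-\frac{\hat Eg}{(K-1)h}>t\right]\le e^{-t},
$$

which is the claim for a fixed $K$. Each of these failure events has the form $\{\hat Eg<c_K\}$ with $c_K$ deterministic. Their union $\{\hat Eg<\sup_Kc_K\}$ is an increasing limit of such events, so it also has probability at most $e^{-t}$. $\blacksquare$

## Appendix B: Proof of Theorem 1

**Reminder of Theorem 1.** *With probability at least $1-\delta$, Eq. (4) holds for all $f\in\mathcal F$ and $K>1$. On the same event, Eq. (5) and Eq. (1) hold whenever $n_+\le n_-$ and Eq. (3) is satisfied.*

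*Proof.* (a) Cover $\mathcal F$ by at most $n_+^A$ balls of radius $R/n_+$, and pick a member $f_k\in\mathcal F$ from each ball that meets $\mathcal F$. Set

$$
\eta=2LR/n_+,\qquad g_k=\max\{g_{f_k}-\eta,\,0\}\in[0,M].
$$

Every $f\in\mathcal F$ is within $2R/n_+$ of some $f_k$. For this $k$, Eq. (2) gives $g_k\le g_f\le g_k+2\eta$ pointwise.

Since $n_+^Ae^{-t}=\delta$, a union bound shows that, with probability at least $1-\delta$, the conclusion of Lem. 2 holds for every $g_k$. On this event, for all $f$ and $K$,

$$
Eg_f\le Eg_k+2\eta\le\frac K{K-1}\hat Eg_k+Kht+2\eta\le\frac K{K-1}\hat Eg_f+Kht+2\eta.
$$

This is Eq. (4).

(b) Eq. (5) follows from Eq. (3) and Eq. (4), because $h\le2M/n_+$ and $4\le6\log(2/\delta)$. Eq. (1) then follows from $\hat Eg_f\ge0$, $K/(K-1)>1$ and $\log n_+\le\log n_-$. $\blacksquare$

## Appendix C: Proof of Proposition 1

**Reminder of Proposition 1.** *If $\sup_p[\rho_p-\xi_q]\ge0$, then $\Delta:=\mathcal R^\ell_\psi(f)-\mathcal R^\ell_{\alpha,\beta}(f)\ge0$.*

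*Proof.* We follow the Hölder argument of [1]. Since $H$ has probability $\alpha\beta$,

$$
\Delta=(1-\alpha\beta)\,E[w_f\ell_f\mid H^c]-\alpha\beta\,E[(1-w_f)\ell_f\mid H].
$$

By Cauchy–Schwarz, the last expectation is at most $\|1-w_f\|_{2,H}\|\ell_f\|_{2,H}$. If this product is zero, then $\Delta\ge0$ without any condition. Otherwise, we may discard every $p$ with $\|\ell_f\|_{q,H^c}=0$, since it has $\rho_p-\xi_q=-\infty$.

For the remaining $p$, we have $\ell_f>0$ almost surely on $H^c$. Apply Hölder's inequality to $w_f^p=(w_f\ell_f)^p\,\ell_f^{-p}$ with exponents $1/p$ and $1/(1-p)$. This gives

$$
E[w_f\ell_f\mid H^c]\ge\|w_f\|_{p,H^c}\|\ell_f\|_{q,H^c}.
$$

Hence $\Delta\ge c_p(\rho_p-\xi_q)$, where

$$
c_p=(1-\alpha\beta)\,\|1-w_f\|_{2,H}\,\|\ell_f\|_{q,H^c}\in(0,\ell_\infty].
$$

If $\Delta<0$, then $\rho_p-\xi_q\le\Delta/\ell_\infty<0$ for all $p$, contrary to the hypothesis. $\blacksquare$

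## Appendix D: Examples for Remarks 2 and 3

These examples are not used in the proof of Thm. 1. In both, $\mathcal X=(0,1)$, $\psi(u)=u$, and $\mathcal F$ contains only $f(x)=x$, so we may take $A=R=1$. We write $U(a,b)$ for the uniform distribution on $(a,b)$, and $\tau>0$ is a small parameter.

**Example 1 (The printed condition).** At the population level, the printed Prop. 2(b) of [1] uses the set $I_1=\{f(x^+)\ge t_{1-\alpha}(f)\}\times\{f(x^-)\le t_\beta(f)\}$, its complement $I_2$, and

$$
\rho_p'=\frac{\|w_f\|_{p,I_2}}{\|1-w_f\|_{2,I_1}},\qquad
\xi_q'=\frac{\alpha\beta}{1-\alpha\beta}\cdot\frac{\|\ell_f\|_{2,I_2}}{\|\ell_f\|_{q,I_1}}.
$$

Take $\alpha=\beta=0.1$, $\ell(u)=(1-u)^2$, and

$$
\mathcal P=U(0,\tau),\qquad \mathcal N=0.9\,U(0,\tau)+0.1\,U(0.05,\,0.05+\tau).
$$

The set $I_2$ has probability $0.19$ and contains the event $\{x^->0.05\}$, of probability $0.1$. As $\tau\to0$, the pair $(w_f,\ell_f)$ tends uniformly to $(0.05,\,1.05^2)$ on this event and to $(0,1)$ off it. Therefore

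$$
\rho'_{1/2}\to0.05\,(10/19)^2>0.013,\qquad
\lim\xi'_{-1}\le1.05^2/99<0.012,\qquad
\mathcal R^\ell_\psi(f)\to0.0055125.
$$

Fix $\tau$ so small that the printed condition holds and $\mathcal R^\ell_\psi(f)<0.006$. Every hard pair is misranked, so $\mathcal R^{\alpha,\beta}(f)=0.01$.

Now let $K=10$ and $n_-=n_+^2$, with $n_+\to\infty$ through multiples of ten. The variance of $\hat Eg_f$ is at most $Mh\to0$, since pairs with no common instance are independent. Thus the left side of Eq. (1) exceeds $0.002$ with probability tending to one, while the right side tends to zero.

**Example 2 (The denominator and the multiplier).** Let $n_+\le n_-$ with $n_+$ even. Take $\ell\equiv1$, $\alpha=1/2$, $\beta=1-1/n_-$, $\delta=1/8$, and

$$
\mathcal P=\tfrac12U(0,\tau)+\tfrac12U(1-\tau,1),\qquad\mathcal N=U(1-\tau,1).
$$

We have $w_f\ge(1-\tau)^2$ on $H$, and also on a subset of $H^c$ of probability $1/(2n_-)$. Hence $\rho_{1/2}\to\infty$ as $\tau\to0$, while $\xi_{-1}\le1$. Fix $\tau\le1/(2n_-)$ so that the condition of Prop. 1 holds.

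Let $B\sim\mathrm{Bin}(n_+,1/2)$ count the positive instances in $(0,\tau)$. Then

$$
\mathcal R^{\alpha,\beta}(f)=\frac12-\frac1{2n_-},\qquad
\hat{\mathcal R}^\ell_\psi(f,\mathcal S)\le\frac B{n_+}+\frac1{2n_-}.
$$

First take $n_+=K=2$ and let $n_-\to\infty$. With probability $1/4>\delta$ we have $B=0$, and the left side of Eq. (1) is then at least $1/2-5/(2n_-)$. So the denominator $n_+$ cannot be replaced by $n_-$.

Next take $n_-=n_+^2\to\infty$. By the central limit theorem, the event $B/n_+\le1/2-1/(2\sqrt{n_+})$ has limiting probability greater than $0.15>\delta$. On this event,

$$
\mathcal R^{\alpha,\beta}(f)-\hat{\mathcal R}^\ell_\psi(f,\mathcal S)\ge\frac1{2\sqrt{n_+}}-\frac1{n_+^2}.
$$

So no distribution-free bound of order $\log(n_-)/n_+$ holds with multiplier one.
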